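# Sharp thresholds for Bayesian and variational entity resolution under microclustering Ewens–Pitman priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the microclustering Ewens–Pitman posterior, and its stick-breaking variational approximation, recover the entities behind $n$ noisy records with $L$ attributes. The posterior has threshold $L=(\log n)/I$, where $I$ is the mutual information per attribute between two records of one entity. The variational posterior has the strictly larger threshold $L=(\log n)/C$, where $C$ is an explicit Chernoff-type information. Above this threshold it is consistent. Below it, it declares almost every record to have a duplicate, whatever the truth. The ratio $I/C$ is unbounded as the attributes take more values. The loss is caused by the cluster labels, and a mean-field approximation over links between records attains the threshold of the posterior.

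## 1 Introduction

### 1.1 Motivation: guarantees for large-scale entity resolution

In entity resolution (ER), $n$ noisy records must be grouped by the entity that generated them. The groups are small and their number is of order $n$, a regime known as microclustering (Betancourt et al., 2022). Beraha and Favaro (2025) showed that the Ewens–Pitman prior with strength $\lambda n$, the M-EP prior, has this behaviour. Its stick-breaking representation allowed them to replace Markov chain Monte Carlo by variational inference (VI), with very large savings in time.

They left open whether the posterior is consistent when data are generated entity by entity and the number $L$ of attributes grows. A second question matters more for practice, because at scale one computes the variational posterior. Is that consistent, and how many more attributes does it need?

### 1.2 Background and challenges

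Johndrow et al. (2018) and Steorts et al. (2017) proved limits on the accuracy of ER. Sharp thresholds are known for aligning databases in which each entity appears at most once per database. Almost exact recovery is governed by mutual information for two databases (Shirani et al., 2019), and by shared information for several (Wang and Hu, 2026). These thresholds are attained by decoders designed for the purpose. They do not describe a posterior over partitions with unknown block sizes, or its approximations.

Mean-field VI for ER goes back to Broderick and Steorts (2014); see also Kim et al. (2026). To our knowledge it has no consistency theory. General results (Zhang and Gao, 2020; Ray and Szabó, 2022) transfer consistency from the posterior when the approximation error is small. But mean-field approximations tend to select one mode (Sheng et al., 2025), and with $k$ clusters they lose about $\log k!$ by selecting one labelling (Bishop, 2006, Section 10.2.4). In microclustering this loss has order $n\log n$, the same as the information in the data, so those results give no sharp threshold. A failure of mean-field VI of a different kind, in topic models with weak signal, was found by Ghorbani et al. (2019).

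### 1.3 Preview of our contributions

Our main result, Theorem 2, is the sharp threshold of the variational posterior. It is strictly worse than the threshold of the posterior, which Theorem 1 identifies, answering the question of Beraha and Favaro (2025). Between the two, the posterior resolves almost every record correctly, while the variational posterior falsely merges almost every record that has no duplicate. This holds for the global optimum of the variational problem, under a correctly specified model.

Proposition 1 shows that the gap can be arbitrarily large. Theorem 3 shows that the failure persists under exact collapsing and, for uniform attributes, at every fixed point of the collapsed algorithm. Theorem 4 shows that a change of latent variables closes the gap.

## 2 Posterior consistency under the M-EP prior

### 2.1 The model

Let $\mathcal Y$ and $\mathcal X$ be finite sets with $|\mathcal Y|\ge2$. Let $\theta$ be a positive probability vector on $\mathcal Y$, and let $W(x\mid y)>0$ be a Markov kernel whose rows $W(\cdot\mid y)$ are linearly independent. Given a partition of $[n]$, each block receives an independent entity $y\sim\theta^L$. Each record $i$ of that block has conditionally independent attributes $x_{i\ell}\sim W(\cdot\mid y_\ell)$, $\ell\le L$. We write $X$ for the data.

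The main example is the *hit–miss model* used by Beraha and Favaro (2025):
$$\mathcal X=\mathcal Y=[D],\qquad W(x\mid y)=(1-\beta)\mathbf 1\{x=y\}+\beta\theta_x,\qquad \beta\in(0,1).$$
Products of such kernels also satisfy our assumptions, so one attribute may be a fixed group of different fields.

At a single attribute, $m$ records of one entity have law
$$P_m(x_1,\dots,x_m)=\sum_y\theta_y\prod_{j=1}^mW(x_j\mid y).$$
Put $\mu=P_1$, write $\mu^m$ for its $m$-fold product, and let
$$I=\mathrm{KL}(P_2\,\|\,\mu^2)>0 .$$

Fix $\alpha\in[0,1)$ and $\lambda>0$. Under the M-EP prior, a partition $\sigma$ with $|\sigma|$ blocks has probability
$$\Pr[\Pi_n=\sigma]=\frac{\prod_{j=1}^{|\sigma|-1}(\lambda n+j\alpha)}{(\lambda n+1)_{(n-1)}}\prod_{B\in\sigma}(1-\alpha)_{(|B|-1)}=e^{O(n)}\,n^{|\sigma|-n}\prod_{B\in\sigma}(|B|-1)!,\tag{1}$$
uniformly in $\sigma$, where $(a)_{(u)}$ is the rising factorial.

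### 2.2 The threshold of the posterior

The data are generated from a true partition $\pi_n$. Throughout the paper we assume that
$$\frac{\log n}{L}\to R\in(0,\infty),\qquad \tau(M):=\limsup_{n\to\infty}\frac1n\sum_{T\in\pi_n:\,|T|>M}|T|\ \to0\quad\text{as }M\to\infty.\tag{2}$$
The second condition says that large entities hold few of the records. Otherwise $\pi_n$ is arbitrary. By conditioning and passing to subsequences, our results also apply when $\pi_n$ is drawn from an M-EP prior. Every fixed block size then has positive limiting frequency (Beraha and Favaro, 2025, Proposition 1).

Let $M_r(\sigma)$ be the number of blocks of size $r$ in $\sigma$. Let $\mathrm{err}(\sigma)$ be the fraction of records whose block in $\sigma$ differs from their block in $\pi_n$.

**Definition 1.** A data-dependent distribution $q_n$ on partitions is *consistent* if $\mathrm E_{q_n}[\mathrm{err}(\Pi_n)]\to0$ in probability.

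We write "whp" for "with probability tending to one under $\pi_n$".

**Theorem 1.** *The following hold.*

*i) If $R<I$, the posterior is consistent. More precisely, for every $\varepsilon>0$ there is $c>0$ such that whp $\Pr[\mathrm{err}(\Pi_n)>\varepsilon\mid X]\le e^{-cnL}$.*

*ii) If $R>I$ and $\liminf M_2(\pi_n)/n>0$, no procedure that is equivariant under permutations of the records is consistent. In particular, the posterior is not.*

The proof is in Appendix A.2. Part ii) is the usual Fano argument from database alignment.

## 3 Variational inference for entity resolution

### 3.1 The stick-breaking variational posterior

Let $v_k\sim\mathrm{Beta}(1-\alpha,\lambda n+k\alpha)$ be independent, and let $p_k=v_k\prod_{j<k}(1-v_j)$. Labels $z_1,\dots,z_n$ drawn independently from $(p_k)$ induce a partition $\Pi_n=\Pi(z)$ with law (1). Label $k$ carries an entity $y_k\sim\theta^L$. Following Blei and Jordan (2006), Beraha and Favaro (2025) set $v_K=1$ and use the family
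$$q(v,z,y)=\prod_{k<K}q(v_k)\prod_{i\le n}q(z_i)\prod_{k\le K}\prod_{\ell\le L}\phi_{k\ell}(y_{k\ell}).\tag{3}$$
They maximize the evidence lower bound (ELBO) $\mathcal L(q)=\mathrm E_q\log\{p(X,v,z,y)/q(v,z,y)\}$. We write $r_{ik}=q(z_i=k)$ and $N_k=\sum_ir_{ik}$.

**Definition 2.** A *variational posterior* is a sequence $\hat q_n$ of the form (3) with $\mathcal L(\hat q_n)\ge\sup_q\mathcal L(q)-o_P(n\log n)$.

This includes every global maximizer. The soft-count objective $\tilde{\mathcal L}$ of Beraha and Favaro (2025) equals $\mathcal L$ maximized over $\phi$ (Appendix B.1), so the definition also covers its maximizers.

### 3.2 The variational threshold

For $m\ge2$, let $\mathcal Q_m$ be the set of laws on $\mathcal X^m$ whose one-dimensional marginals all equal $\mu$. Define
$$\Gamma_m=\min_{Q\in\mathcal Q_m}\max\big\{\mathrm{KL}(Q\,\|\,\mu^m),\ \mathrm{KL}(Q\,\|\,P_m)\big\},\qquad C=\inf_{m\ge2}\frac{\Gamma_m}{m-1}.\tag{4}$$
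Without the constraint on the marginals, $\Gamma_m$ would be the Chernoff information between $m$ unrelated records and $m$ records of one entity.

**Theorem 2.** *Let $\hat q_n$ be a variational posterior, with any truncation level $K=K(n)\ge|\pi_n|$.*

*i) If $R<C$, then $\hat q_n$ is consistent.*

*ii) If $R>C$, then $n^{-1}\mathrm E_{\hat q_n}[M_1(\Pi_n)]\to0$ in probability. In particular, $\hat q_n$ is not consistent when $\liminf M_1(\pi_n)/n>0$.*

The proof is in Appendices A.4 and A.5. The threshold does not depend on $\alpha$, $\lambda$ or $K$. In case ii) the variational posterior also loses a property for which the prior was designed, namely linear growth of the number of singletons.

The mechanism can be read from (1). Merging two small blocks divides the prior probability by about $n$, so the posterior demands a likelihood ratio of about $n$ before it merges. A single labelled allocation with small blocks has probability $n^{-n}e^{O(n)}$ at best, however many blocks it has. The ELBO therefore gains from any merge whose likelihood ratio is a positive power of $n$. The constant $C$ marks the point at which such merges become available among unrelated records.

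**Proposition 1.** *The following hold.*

*i) $0<C\le\Gamma_2<I$.*

*ii) In the hit–miss model, with $H(\theta)$ the entropy of $\theta$,*
$$C\le\log\frac1{\beta(2-\beta)},\qquad I\ge(1-\beta)^2H(\theta)-\log2 .$$

*iii) In the hit–miss model with $\theta$ uniform, $\Gamma_m$ is the Chernoff information between $\mu^m$ and $P_m$, and $C\to\log\{1/(\beta(2-\beta))\}$ as $D\to\infty$.*

The proof is in Appendix A.3. Thus the interval $C<R<I$, where the posterior succeeds and VI fails, is never empty. Fields with many values make $I$ arbitrarily large, while $C$ stays below a constant that depends only on the distortion rate.

### 3.3 Collapsed objectives and fixed points

One could instead maximize the exact collapsed ELBO
$$\mathcal L^{\rm c}(q)=\mathrm E_q\log\{p(X,v,z)/q(v,z)\}$$
over product laws $q(v,z)$. One could also iterate Algorithm 1 of Beraha and Favaro (2025), whose update for the responsibilities is (Appendix B.1)
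$$r_{ik}\propto e^{\gamma_k}\prod_{\ell}\sum_d\phi^{-i}_{k\ell}(d)\frac{W(x_{i\ell}\mid d)}{\mu(x_{i\ell})},\qquad \phi^{-i}_{k\ell}(d)\propto\theta_d\prod_{j\ne i}W(x_{j\ell}\mid d)^{r_{jk}}.\tag{5}$$
Here $\gamma_k$ is the algorithm's current value of $\mathrm E_q\log p_k$. Neither choice restores consistency.

**Theorem 3.** *Suppose that $|\pi_n|\le K=O(n)$ and $\liminf M_1(\pi_n)/n>0$.*

*i) If $R>C$, no sequence of product laws that maximizes $\mathcal L^{\rm c}$ up to $o_P(n\log n)$ is consistent.*

*ii) In the hit–miss model with $\theta$ uniform, if $R>\Gamma_2$, no sequence of fixed points of (5) is consistent.*

The proof is in Appendix A.6.

### 3.4 Restoring the optimal threshold

The same prior can be represented without cluster labels, using the links of Blei and Frazier (2011). Each record $i$ chooses $c_i\in[i]$, and $c_i=i$ makes it a root. The resulting trees form a partition $\Pi(c)$. Each partition $\sigma$ arises from exactly $\prod_{B\in\sigma}(|B|-1)!$ link vectors, and we divide its probability (1) equally among them.

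Draw $y_1,\dots,y_n$ independently from $\theta^L$, and generate each record from the entity of its root. The joint law of $(\Pi_n,X)$ is unchanged. Consider the mean-field family
$$q(c,y)=\prod_{i}q(c_i)\prod_{j}\prod_\ell\phi_{j\ell}(y_{j\ell}).\tag{6}$$
VI over links was proposed by Bartunov and Vetrov (2014), who observed better bounds than with stick-breaking. For $\alpha=0$ its ELBO has a closed form (Appendix B.2).

**Theorem 4.** *Let $R<I$. Every sequence that maximizes the ELBO over (6) up to $o_P(n\log n)$ is consistent. One such sequence can be computed in $O(n^2L)$ operations, and any algorithm that starts from it and does not decrease the ELBO returns a consistent approximation.*

The proof is in Appendix A.7.

## 4 Numerical illustrations

In the uniform hit–miss model, two unrelated records agree at an attribute with probability $1/D$. Two records of one entity agree with probability $(1-\beta)^2+\beta(2-\beta)/D$. Then $I$ and $\Gamma_2$ are the Kullback–Leibler divergence and the Chernoff information between two Bernoulli laws. Since $C\le\Gamma_2$, the last column of Table 1 is a lower bound on the factor by which VI multiplies the required number of attributes.

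*Table 1: Threshold constants in the uniform hit–miss model.*

| $D$ | $\beta$ | $I$ | $\Gamma_2$ | $I/\Gamma_2$ |
|---|---|---|---|---|
| 10 | 0.01 | 2.173 | 0.835 | 2.60 |
| 10 | 0.05 | 1.812 | 0.540 | 3.36 |
| 1000 | 0.05 | 5.916 | 1.194 | 4.96 |

The first two rows use the parameters of the benchmark in Beraha and Favaro (2025). Our results do not conflict with the good performance reported there. That benchmark has $L=5$, which is far from the limit, and only about 2% of its records are singletons.

## 5 Discussion

With a bounded number of clusters, the entropy of the labels is negligible. With linearly many clusters it determines which records are merged. The resulting error matters for population size estimation, which relies on the number of entities seen exactly once.

Several questions remain. We do not treat the boundary cases $R=C$ and $R=I$, or unknown $\theta$ and $W$. Our statements concern the approximating distribution, and not point estimates extracted from it. Theorem 2 also leaves open that a local optimum of $\mathcal L$ is consistent when $R>C$ and singletons have positive frequency. It does show that such an optimum cannot come within $o_P(n\log n)$ of the maximum, so a larger ELBO need not indicate a better resolution.

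# Supplementary material

## A Proofs

### A.1 Notation and standard tools

Let $b=\max_{x,y}|\log\{W(x\mid y)/\mu(x)\}|$. For $x\in\mathcal X^L$, $y\in\mathcal Y^L$ and $B\subseteq[n]$, put
$$w(x\mid y)=\prod_\ell\frac{W(x_\ell\mid y_\ell)}{\mu(x_\ell)},\qquad \Lambda(B)=\sum_y\theta^L(y)\prod_{i\in B}w(x_i\mid y)=\prod_\ell\frac{P_{|B|}}{\mu^{|B|}}\big((x_{i\ell})_{i\in B}\big).$$
Then $\Lambda(B)=1$ for $|B|\le1$, and $|\log\Lambda(B)|\le bL|B|$. Changing one entry of $X$ changes $\log\Lambda(B)$ by at most $2b$. For a partition $\sigma$ of a subset of $[n]$, let
$$S(\sigma)=\sum_{B\in\sigma}\log\Lambda(B),\qquad F(\sigma)=S(\sigma)+\sum_{B\in\sigma}|B|\log|B|.$$
If at most $j$ blocks of $\pi_n$ are missing from a partition $\sigma$ of $[n]$, then for every $M$,
$$\mathrm{err}(\sigma)\le Mj/n+\tau(M)+o(1).\tag{A.1}$$

The *type* of one or several vectors of length $L$ is their joint empirical law over $\ell\le L$. Distances between laws are in $\ell_1$, and *near* means within $L^{-1/4}$. We use three standard facts.

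- **Method of types** (Csiszár and Körner, 2011, Chapter 2). On a fixed alphabet there are $e^{o(L)}$ types. Under $P^L$, the type equals $Q$ with probability at most $e^{-L\,\mathrm{KL}(Q\|P)}$, and it is near $P$ with probability tending to one. If a fixed $y$ is passed coordinatewise through a kernel $V$, the joint type equals $Q$ with probability at most $e^{-L\,\mathrm{KL}(Q\|Q_YV)}$. Here $Q_YV$ is the joint law $Q_Y(y)V(x\mid y)$.
- **Covering lemma** (El Gamal and Kim, 2011, Lemma 3.3). Let $x\sim Q_X^L$ and $y^1,\dots,y^J\sim Q_Y^L$ be independent, and let $\liminf L^{-1}\log J$ exceed the mutual information of $Q$. For any fixed tolerance, with probability tending to one some $(y^j,x)$ has type within that tolerance of $Q$.
- **Bounded differences** (McDiarmid, 1989). Suppose that a function of independent variables changes by at most $c_j$ when the $j$-th variable changes. Then each one-sided deviation of size $t$ from its mean has probability at most $\exp(-2t^2/\sum_jc_j^2)$.

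### A.2 Proof of Theorem 1

*Part i).* Write $i\sim j$, and call $ij$ an edge, if the type of $(x_i,x_j)$ is within $\delta$ of $P_2$. Since $R<I$, we can fix $\delta,a>0$ such that, for large $n$, two records from different blocks form an edge with probability at most $n^{-1-a}$.

Fix $\varepsilon>0$. Call $(X,\sigma)$ *regular* if:

(a) there is no set of $\lceil\varepsilon n\rceil$ disjoint edges whose endpoints all lie in different blocks of $\sigma$;

(b) at most $\varepsilon n$ pairs $i<j$ of consecutive elements of a block of $\sigma$ are such that $x_i$ has type near $\mu$ and $i\not\sim j$.

We claim that, if $X$ is generated from $\sigma$, then $(X,\sigma)$ is irregular with probability at most $e^{-cnL}$, for some $c>0$ and uniformly in $\sigma$. With $t=\lceil\varepsilon n\rceil$, condition (a) fails with probability at most $(n^{2t}/t!)\,n^{-(1+a)t}=e^{O(n)}n^{-at}$.

For (b), condition on the entities, and consider a block whose entity has type $\nu$. If $\nu$ is within $\delta/2$ of $\theta$, the expected type of a pair in the block is within $\delta/2$ of $P_2$. Otherwise, by linear independence of the rows of $W$, the expected type of each of its records is bounded away from $\mu$. In both cases Hoeffding's inequality shows that a consecutive pair is counted in (b) with probability at most $e^{-c'L}$. The consecutive pairs split into two families of disjoint, hence conditionally independent, pairs. So (b) fails with probability at most $2^{n+1}e^{-c'L\varepsilon n/2}$, and the claim follows.

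Let $\Omega(\pi_n)$ be the event that at most $\varepsilon n$ records have type not near $\mu$, at most $\varepsilon n$ edges join different blocks of $\pi_n$, and at most $\varepsilon n$ blocks of $\pi_n$ are not cliques. It holds whp by Markov's inequality, since at most $n/M$ blocks are larger than $M$.

Suppose that $\Omega(\pi_n)$ holds and $(X,\sigma)$ is regular. Then at most $3\varepsilon n$ consecutive pairs of $\sigma$ join different true blocks. A block of $\sigma$ that meets $m\ge2$ true blocks contains at least $m/2$ such pairs. Blocks of this kind therefore meet at most $6\varepsilon n$ true blocks in total. Every other true block is a union of blocks of $\sigma$. At most $\varepsilon n$ of these are not cliques, and by (a) at most $\varepsilon n$ of the cliques are split by $\sigma$. Hence $\sigma$ misses at most $8\varepsilon n$ true blocks.

Let $\mathcal O$ be the orbit of $\pi_n$ under permutations of $[n]$. It has at least $n!/(|\pi_n|!\prod_T|T|!)$ elements. Since $\prod_T|T|\le e^n$, (1) gives $\Pr[\Pi_n\in\mathcal O]\ge e^{-O(n)}$. By exchangeability, the quantity
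$$\mathrm E_{\pi}\Big[\mathbf 1_{\Omega(\pi)}\Pr[\Pi_n\text{ misses more than }8\varepsilon n\text{ blocks of }\pi\mid X]\Big]$$
is the same for all $\pi\in\mathcal O$. Multiply it by $\Pr[\Pi_n=\pi]$ and sum over $\mathcal O$. The result is at most the probability, under the joint Bayesian law, that $(X,\Pi_n)$ is irregular. The quantity is thus at most $e^{O(n)-cnL}$. Markov's inequality and (A.1) complete the proof, as $\varepsilon$ is arbitrary.

*Part ii).* Let $N=M_2(\pi_n)$. By equivariance, we may replace the $N$ true pairs with a uniform perfect matching of the same $2N$ records. Comparison with the law under which these records are independent shows that the mutual information between the matching and $X$ is at most $NLI$.

There are at least $N!$ matchings. A given partition shares $(1-\varepsilon)N$ or more pairs with at most $2^N(2N)^{\varepsilon N}$ of them. By Fano's inequality, a draw from the procedure recovers that many pairs with probability at most
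$$\frac{NLI+\log 2}{(1-\varepsilon)N\log N-O(N)}\to\frac{I}{(1-\varepsilon)R}.$$
This is less than one for small $\varepsilon$. ∎

### A.3 Proof of Proposition 1

*Part i).* Take $Q=(1-t)P_m+t\mu^m$ in (4), with $t>0$ small. Convexity gives
$$\Gamma_m<\mathrm{KL}(P_m\|\mu^m),\tag{A.2}$$
and in particular $\Gamma_2<I$.

For $s\in(0,1)$, let $\rho_m(s)=\mathrm E_{\mu^m}[(P_m/\mu^m)^s]$, which is less than one. By Jensen's inequality, $(1-s)\mathrm{KL}(Q\|\mu^m)+s\,\mathrm{KL}(Q\|P_m)\ge-\log\rho_m(s)$. Together with the subadditivity of $u\mapsto u^s$, this gives
$$\Gamma_m\ge-\log\rho_m(s),\qquad\rho_m(s)\le\sum_y\Big(\mathrm E_\mu\big[(W(\cdot\mid y)/\mu)^s\big]\Big)^m.\tag{A.3}$$
By linear independence, no row of $W$ equals $\mu$. Hence $\rho_m(s)$ decays exponentially in $m$, and $C>0$.

*Part ii).* Let $\omega=\beta(2-\beta)$. Under $P_2$, the second value copies the first with probability $1-\omega$, and is otherwise a fresh draw from $\theta=\mu$. Thus $P_2\ge\omega\mu^2$, and $Q=\mu^2$ gives $\Gamma_2\le\log(1/\omega)$. If we also reveal whether a copy was made, the mutual information becomes $(1-\omega)H(\theta)$. Revealing it adds at most $\log2$.

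*Part iii).* Both $P_m$ and $\mu^m$ are invariant under permutations of the alphabet. By convexity, the unconstrained problem in (4) has an invariant minimizer, and its marginals are uniform. This proves the first statement.

For the limit, fix $s\in(0,1)$. When $m>\sqrt D$, use (A.3) to get $\rho_m(s)\le D(\beta^s+D^{s-1})^m$.

When $m\le\sqrt D$, write $P_m/\mu^m$ as a product of $m-1$ predictive ratios, each with conditional mean one under $\mu$. After at least one observation, an unobserved value has posterior probability at most $\beta/D$. Its predictive ratio is therefore at most $\beta+(1-\beta)\beta=\omega$. The observed values have $\mu$-mass at most $D^{-1/2}$, so Hölder's inequality gives $\rho_m(s)\le(\omega^s+D^{-(1-s)/2})^{m-1}$.

Since $\beta\le\omega$, the two bounds yield $\liminf_{D\to\infty}C\ge s\log(1/\omega)$. Let $s\to1$. ∎

### A.4 Lemmas for Theorem 2

Lemmas 1–3 reduce the optimization over soft assignments to one over partitions with bounded blocks, in which any record may instead be set aside for a fixed reward. Lemmas 4 and 5 analyse such partitions on the two sides of $C$.

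Let $\phi_k=\prod_\ell\phi_{k\ell}$, and put
$$g_k(x)=\mathrm E_{y\sim\phi_k}\log w(x\mid y),\qquad \kappa_k=\mathrm{KL}(\phi_k\|\theta^L).$$
We normalize the ELBO as $\mathcal F(q)=\mathcal L(q)-\sum_i\log\mu^L(x_i)+n\log n$.

**Lemma 1.** *(a) For every $q$,*
$$\mathcal F(q)\le\sum_{i,k}r_{ik}\Big[g_k(x_i)+\log\frac{N_k}{r_{ik}}\Big]-\sum_k\kappa_k .$$
*(b) Uniformly over partitions $\sigma$ of $[n]$ with at most $K$ blocks, $\sup_q\mathcal F(q)\ge F(\sigma)-O(n)$.*

*Proof.* For (a), drop the divergence of $q(v)$ from its prior and use $\sum_kN_k\log p_k\le\sum_kN_k\log(N_k/n)$.

For (b), label the blocks $1,\dots,|\sigma|$, and let $q(z)$ be the point mass at this allocation. Let $q(v)$ and $q(y)$ be the conditional posteriors given $z$, which belong to (3). Write $n_k$ for the block sizes, $m_k=\sum_{j>k}n_j$ and $s_k=\lambda n+k\alpha$. Then
$$\mathcal L(q)\ge\log p(X\mid z)+\sum_{k\le|\sigma|}\log\mathrm E[v_k^{n_k}(1-v_k)^{m_k}],$$
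where the expectations are under the prior. Moreover,
$$\mathrm E[v_k^{n_k}(1-v_k)^{m_k}]=\frac{(1-\alpha)_{(n_k)}(s_k)_{(m_k)}}{(s_k+1-\alpha)_{(n_k+m_k)}}\ge\frac{\lambda}{\lambda+1}\,\frac{(1-\alpha)^{n_k}n_k!}{((\lambda+2)n)^{n_k}} .$$
Now use $n_k!\ge(n_k/e)^{n_k}$. ∎

For a law $Q$ on $\mathcal Y\times\mathcal X$, let $\mathcal I(Q)=\mathrm{KL}(Q\|Q_Y\otimes\mu)$ and $\mathcal E(Q)=\mathrm{KL}(Q\|Q_YW)$. Both are continuous, and $\mathrm E_Q\log(W/\mu)=\mathcal I(Q)-\mathcal E(Q)$. The reward per record will be $LG$, where
$$G=R-\min\{\mathcal E(Q):\ Q_X=\mu,\ \mathcal I(Q)\le R\}.$$

**Lemma 2.** *Let $\varepsilon>0$.*

*(a) There is $\eta\in(0,1)$ such that whp, for every $q$ and every set $A$ of pairs $(i,k)$ with $0<r_{ik}\le\eta N_k$,*
$$\sum_{(i,k)\in A}r_{ik}\Big[g_k(x_i)+\log\frac{N_k}{r_{ik}}-LG\Big]\le\varepsilon nL .$$

*(b) Whp there is a partition of $[n]$ into $o(n)$ blocks whose restriction $\xi_U$ to any $U\subseteq[n]$ satisfies $F(\xi_U)\ge LG|U|-\varepsilon nL$.*

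*Proof.* Let $\varepsilon'>0$ be small in terms of $\varepsilon$.

(a) For a list $y^1,\dots,y^J\in\mathcal Y^L$ with $J\le n$, put
$$Z(x)=\Big(\log\sum_jw(x\mid y^j)-LG\Big)_+ .$$
Then $Z\le b_1L$ for a constant $b_1$.

*Step 1: a fixed list.* By compactness, there is $\delta>0$ such that $\mathcal E(Q)\ge R-G-\varepsilon'$ whenever $Q_X$ is within $\delta$ of $\mu$ and $\mathcal I(Q)\le R+\delta$. Let $\Omega$ be the set of $x$ for which the type of every $(y^j,x)$ meets these two conditions. The method of types and a union bound give $\mu^L(\Omega)\to1$, uniformly over lists.

For $x\sim\mu^L$, the expectation $\mathrm E[w(x\mid y^j)\mathbf 1_\Omega]$ is the probability of $\Omega$ when $y^j$ is passed through $W$. It is at most $e^{-L(R-G-\varepsilon'-o(1))}$. Summing over $j$ and applying Markov's inequality gives $Z(x)\le2\varepsilon'L$ with probability $1-o(1)$. As this holds for every $\varepsilon'>0$, we have $\mathrm EZ(x)=o(L)$, uniformly over lists.

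*Step 2: all short lists.* Choose $M$ with $b_1\tau(M)<\varepsilon'$. Records in true blocks larger than $M$ contribute at most $\varepsilon'nL$ to $\sum_iZ(x_i)$. The rest of this sum is a function of the independent vectors $(x_{i\ell})_{i\in T}$, for $T\in\pi_n$ with $|T|\le M$ and $\ell\le L$. Its differences are bounded by $2b|T|$. It therefore exceeds its mean by $\varepsilon'nL$ with probability at most $\exp\{-\varepsilon'^2nL/(2b^2M)\}$.

There are $|\mathcal Y|^{LJ}$ lists of length $J=\lceil\eta n\rceil$. For $\eta$ small enough, whp all of them satisfy
$$\sum_iZ(x_i)\le3\varepsilon'nL.\tag{A.4}$$

*Step 3: sampling a list from $q$.* Fix data satisfying (A.4). Independently for $j\le J$, draw a label $k_j$ from the law $(N_k/n)_k$, and then draw $y^j\sim\phi_{k_j}$. Set
$$t_{ij}=\frac{n\,r_{ik_j}}{JN_{k_j}}\mathbf 1\{(i,k_j)\in A\}\le1,\qquad t_i=\sum_jt_{ij}.$$
Then $\mathrm Et_i\le1$ and $\mathrm Et_i^2\le2$. The contribution of record $i$ to the sum in (a) equals
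$$\mathrm E\sum_jt_{ij}\Big[\log\frac{w(x_i\mid y^j)}{t_{ij}}+\log\frac nJ-LG\Big].$$
By the log-sum inequality and $-t\log t\le1$, this is at most $\mathrm E[t_iZ(x_i)]+1+\log(1/\eta)$. Finally, the Cauchy–Schwarz inequality and (A.4) give $\sum_i\mathrm E[t_iZ(x_i)]\le(6b_1\varepsilon')^{1/2}nL$.

(b) Mix a minimizer in the definition of $G$ with a little of the product of its marginals. This gives $Q$ with $Q_X=\mu$, $\mathcal I(Q)<R$ and $R-\mathcal E(Q)\ge G-\varepsilon'$. Take $0<\delta<\min\{\varepsilon',R-\mathcal I(Q)\}$ and $J=\lceil e^{L(\mathcal I(Q)+\delta)}\rceil=o(n)$.

By the covering lemma, there is a deterministic list of length $J$ such that all but $o_P(n)$ records satisfy
$$\max_j\log w(x_i\mid y^j)\ge L\{\mathcal I(Q)-\mathcal E(Q)-\varepsilon'\}.$$
Group the records by a maximizing index. For any subset $B$ of group $j$,
$$\log\Lambda(B)\ge\sum_{i\in B}\log w(x_i\mid y^j)+L\log\min_y\theta_y.$$
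By convexity, $\sum_{B\in\xi_U}|B|\log|B|\ge|U|\log(|U|/J)\ge|U|\log(n/J)-n$. Adding these bounds gives $F(\xi_U)\ge L(G-3\varepsilon')|U|-o_P(nL)$, uniformly in $U$. ∎

Given $q$, $\eta$ and an allocation $z$, define three objects:

- $U_z=\{i:r_{iz_i}\le\eta N_{z_i}\}$;
- $U'_z$, the set of records in $U_z$ that are singletons of $\Pi(z)$;
- $\sigma_z$, the restriction of $\Pi(z)$ to $[n]\setminus U_z$.

Every block of $\sigma_z$ has fewer than $1/\eta$ elements.

**Lemma 3.** *There is $\zeta>0$ with the following property. For every $\varepsilon>0$ there is $\eta\in(0,1)$ such that whp, for every $q$,*
$$\mathcal F(q)\le\mathrm E_q\big[S(\sigma_z)+LG|U_z|-\zeta L|U_z'|\big]+\varepsilon nL .$$

*Proof.* Let $\mathcal E_0=\mathcal E(\theta\otimes\mu)>0$. Mixing $\theta\otimes\mu$ with a little of the joint law $\theta W$ lowers $\mathcal E$ and keeps $\mathcal I\le R$. Hence $G>R-\mathcal E_0$, and we can fix $\zeta>0$ with
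$$R-\mathcal E_0+b\sqrt{2\zeta}\le G-\zeta.$$
Call label $k$ *flat* if $\kappa_k\le\zeta L$. Take $\eta$ from Lemma 2(a), applied with $\varepsilon/2$. The bound of Lemma 1(a) is
$$\mathrm E_q\Big[\sum_i\Big\{g_{z_i}(x_i)+\log\frac{N_{z_i}}{r_{iz_i}}\Big\}-\sum_k\kappa_k\Big].$$
We split it into four parts.

*Records outside $U_z$.* Their logarithmic terms total at most $n\log(1/\eta)$. For a block $B\in\sigma_z$ with label $k$, the Gibbs variational principle gives $\sum_{i\in B}g_k(x_i)-\kappa_k\le\log\Lambda(B)$.

*Records of $U_z$ with non-flat labels.* By Lemma 2(a), they contribute at most $LG$ times their expected number, plus $\varepsilon nL/2$.

*Records of $U_z$ with flat labels.* Let $a$ be their expected number. By the log-sum inequality, their logarithmic terms contribute at most $a\log(n^2/a)\le a\log n+n$. Put $g_0(x)=\mathrm E_{y\sim\theta^L}\log w(x\mid y)$. For a flat label, the Pinsker and Cauchy–Schwarz inequalities give $g_k\le g_0+bL\sqrt{2\zeta}$. By the law of large numbers, $\sum_i|g_0(x_i)+L\mathcal E_0|=o_P(nL)$. These records therefore contribute at most $aL(G-\zeta)+o_P(nL)$.

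*The unused terms $-\kappa_k$.* All are nonpositive. Each record of $U'_z$ with a non-flat label accounts for a different one, which is at most $-\zeta L$.

Adding the four parts proves the lemma. ∎

Let $\sigma\wedge\pi_n$ be the common refinement of $\sigma$ and $\pi_n$, and put
$$d(\sigma)=(|\sigma\wedge\pi_n|-|\pi_n|)+(|\sigma\wedge\pi_n|-|\sigma|).$$
One passes from $\pi_n$ to $\sigma$ by $d(\sigma)$ operations, each of which splits a block in two or merges two blocks.

**Lemma 4.** *Let $R<C$ and $\delta=(C-R)/2$. Then $G\le-2\delta$. For every $M$, uniformly over partitions $\sigma$ of $[n]$ with blocks of size at most $M$,*
$$S(\sigma)\le S(\pi_n)-\delta L\,d(\sigma)+o_P(nL).$$

*Proof.* Let $Q_X=\mu$ and $\mathcal I(Q)\le R$. Let $Q^{(m)}\in\mathcal Q_m$ be the law of $m$ conditionally independent draws from $Q(\cdot\mid Y)$, with $Y\sim Q_Y$. The chain rule and data processing give
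$$\mathrm{KL}(Q^{(m)}\|\mu^m)\le(m-1)\mathcal I(Q)<\Gamma_m,\qquad \mathrm{KL}(Q^{(m)}\|P_m)\le\mathrm{KL}(Q_Y\|\theta)+m\,\mathcal E(Q).$$
By (4), the first inequality forces $\mathrm{KL}(Q^{(m)}\|P_m)\ge(m-1)C$. Letting $m\to\infty$ gives $\mathcal E(Q)\ge C$. Hence $G\le R-C$.

For the second statement, fix $\varepsilon>0$ and choose $M'$ with $\tau(M')<\varepsilon$. Call a true block $T$ *good* if $|T|\le M'$ and its type is near $P_{|T|}$. Whp the other true blocks contain at most $\varepsilon n$ records.

*Splitting.* If $\sigma$ cuts a good block $T$ into pieces $A_1,\dots,A_m$, then
$$\log\Lambda(T)-\sum_j\log\Lambda(A_j)=L\Big\{\mathrm{KL}\Big(P_{|T|}\,\Big\|\bigotimes_jP_{|A_j|}\Big)+o(1)\Big\}\ge L\{(m-1)I-o(1)\},$$
again by the chain rule and data processing. Since $I\ge\delta$,
$$S(\sigma\wedge\pi_n)\le S(\pi_n)-\delta L(|\sigma\wedge\pi_n|-|\pi_n|)+2b\varepsilon nL+o(nL).\tag{A.5}$$

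*Merging.* Let $B$ be a set of at most $M$ records, made of pieces $A_1,\dots,A_m$ from $m\ge2$ distinct true blocks of size at most $M'$. Let $Q_B$ be its type, and let $P_B=\bigotimes_jP_{|A_j|}$ be the true law of each of its columns. Then
$$\log\Lambda(B)-\sum_j\log\Lambda(A_j)=L\{\mathrm{KL}(Q_B\|P_B)-\mathrm{KL}(Q_B\|P_{|B|})\}.\tag{A.6}$$
Call $B$ *exceptional* if $\mathrm{KL}(Q_B\|P_B)>(m-1)(R+\delta)$. For each $m$ there are $O(n^m)$ sets $B$. The expected number of exceptional sets is therefore at most
$$\sum_{m=2}^Mn^me^{-L(m-1)(R+\delta)+o(L)}=o(n).$$

Suppose that $B$ is not exceptional and meets only good blocks. Keep one record from each piece, and let $Q'$ be the type of these $m$ records. Its marginals are near $\mu$, so by compactness
$$\max\{\mathrm{KL}(Q'\|\mu^m),\mathrm{KL}(Q'\|P_m)\}\ge(m-1)C-o(1).$$
By data processing, the first divergence is at most $(m-1)(C-\delta)$. Hence
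$$\mathrm{KL}(Q_B\|P_{|B|})\ge\mathrm{KL}(Q'\|P_m)\ge(m-1)C-o(1),$$
and (A.6) is at most $-L\{(m-1)\delta-o(1)\}$.

At most $\varepsilon n+o_P(n)$ blocks of $\sigma$ are exceptional or meet a true block that is not good. For each of them, the left side of (A.6) is at most $2bML$. Thus
$$S(\sigma)\le S(\sigma\wedge\pi_n)-\delta L(|\sigma\wedge\pi_n|-|\sigma|)+(2b+\delta)M\varepsilon nL+o_P(nL).$$
Combine this with (A.5), and let $\varepsilon\to0$. ∎

**Lemma 5.** *Suppose that $\Gamma_m<(m-1)R$. There is $c>0$ such that the following holds whp. Every $V\subseteq[n]$ with at most one record from each true block has a partition $\sigma$, into blocks of size $1$ or $m$, with $S(\sigma)\ge cL|V|-o(nL)$. The error term is uniform in $V$.*

*Proof.* By convexity, the problem defining $\Gamma_m$ has an exchangeable minimizer. Move it along the segment towards $P_m$. By (A.2), we reach a positive exchangeable $Q\in\mathcal Q_m$ with
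$$\mathrm{KL}(Q\|P_m)\le\Gamma_m<\mathrm{KL}(Q\|\mu^m)<(m-1)R.$$
In particular, $\gamma=\mathrm E_Q\log(P_m/\mu^m)>0$.

Let $\Delta_s$ be the divergence of the $s$-dimensional marginal of $Q$ from $\mu^s$. Then $\Delta_1=0$. The increment $\Delta_s-\Delta_{s-1}$ is the mutual information between one coordinate and $s-1$ others, so it is nondecreasing in $s$. Therefore
$$\Delta_s<(s-1)R,\qquad 2\le s\le m.\tag{A.7}$$

For $m$ records, let $h$ be the density of $Q^L$ with respect to $(\mu^m)^L$, multiplied by the indicator that their type is near $Q$. For independent records, $\mathrm Eh\le1$ and $\mathrm Eh\to1$. For $A\subseteq[m]$, let $h_A$ be the conditional expectation of $h$ given the records in positions $A$. It is at most the corresponding marginal density of $Q^L$, and it vanishes unless the type of those records is near the marginal of $Q$. Hence $h_A\le1$ when $|A|=1$. When $|A|\ge2$, we have $h_A\le e^{L(\Delta_{|A|}+o(1))}$, and $\mathrm Eh_A^2$ obeys the same bound.

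The lemma is trivial when $|V|<n/L$. Fix a larger $V$, and note that its records are independent with law $\mu^L$. Choose $m$ disjoint pools of $N=\lfloor|V|/m\rfloor$ records in $V$. Given the data, select each tuple with one record per pool independently, with probability $h/(mN^{m-1})$. By (A.7), this is at most one for large $n$.

The expected number of selected tuples is $N(1/m-o(1))$. By (A.7), the expected number of pairs of distinct selected tuples that intersect is at most
$$\frac12\sum_{\emptyset\ne A\subsetneq[m]}N^{2m-|A|}\frac{\mathrm Eh_A^2}{m^2N^{2m-2}}\le N\Big(\frac1{2m}+o(1)\Big).$$
Delete one tuple from each such pair. In expectation, at least $N(1/(2m)-o(1))$ disjoint tuples remain, and each has $\log\Lambda\ge L(\gamma-o(1))$.

Let $\Phi(V)$ be the maximum of $S$ over partitions of $V$ into blocks of size $1$ or $m$. We have shown that $\mathrm E\Phi(V)\ge cL|V|$ for large $n$, with $c=\gamma/(3m^2)$. Now $\Phi(V)$ is a function of at most $nL$ independent entries, with differences bounded by $2b$. Hence
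$$\Pr\big[\Phi(V)<\mathrm E\Phi(V)-nL^{3/4}\big]\le\exp\{-n\sqrt L/(2b^2)\}.$$
A union bound over the at most $2^n$ sets $V$ finishes the proof. ∎

### A.5 Proof of Theorem 2

Fix $\varepsilon>0$, and take $\eta$ from Lemma 3.

*Part i).* Complete $\sigma_z$ to a partition $\sigma_z^+$ of $[n]$ by adding the records of $U_z$ as singletons. This leaves $S$ unchanged. Lemmas 3 and 4 give, whp,
$$\mathcal F(\hat q_n)\le S(\pi_n)-\delta L\,\mathrm E_{\hat q_n}\big[d(\sigma_z^+)+|U_z|\big]+2\varepsilon nL .$$
By Lemma 1(b), $\mathcal F(\hat q_n)\ge S(\pi_n)-o_P(nL)$. So whp the expectation above is at most $3\varepsilon n/\delta$.

The partition $\Pi(z)$ arises from $\sigma_z^+$ by at most $|U_z|$ merges. Each split or merge destroys at most two blocks. Thus $\Pi(z)$ misses at most $2(d(\sigma_z^+)+|U_z|)$ true blocks. Since $\delta$ does not depend on $\varepsilon$, consistency follows from (A.1).

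*Part ii).* Since $R>C$, Lemma 5 applies for some $m$. For an allocation $z$, form $V_z$ by choosing one singleton of $\sigma_z$ from each true block that contains one. Build a partition $\sigma'$ of $[n]$ from $\sigma_z$ by regrouping $V_z$ as in Lemma 5 and adding the partition $\xi_{U_z}$ of Lemma 2(b). Whp, for all $z$,
$$F(\sigma')\ge S(\sigma_z)+cL|V_z|+LG|U_z|-\varepsilon nL-o(nL).$$

The partition $\sigma'$ has at most $K+o(n)$ blocks. If it has more than $K$, merge its $|\sigma'|-K+1$ smallest blocks. By (2), $K/n\ge|\pi_n|/n$ is bounded away from zero. These blocks therefore contain $o(n)$ records, and merging them lowers $F$ by at most $o(nL)$.

Apply Lemma 1(b) for each $z$, and average over $z$:
$$\sup_q\mathcal F(q)\ge\mathrm E_{\hat q_n}\big[S(\sigma_z)+LG|U_z|+cL|V_z|\big]-2\varepsilon nL .$$
Comparison with Lemma 3 shows that whp
$$\mathrm E_{\hat q_n}\big[c|V_z|+\zeta|U'_z|\big]\le4\varepsilon n .$$
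Every singleton of $\Pi(z)$ either lies in $U'_z$ or is a singleton of $\sigma_z$. Hence, for every $M$,
$$M_1(\Pi(z))\le|U'_z|+M|V_z|+n\tau(M)+o(n).$$
The constants $c$ and $\zeta$ do not depend on $\varepsilon$. Let $\varepsilon\to0$, and then $M\to\infty$. The last assertion follows from $n\,\mathrm{err}(\sigma)\ge M_1(\pi_n)-M_1(\sigma)$. ∎

### A.6 Proof of Theorem 3

Suppose that the product law $q(z)$ with responsibilities $r_{ik}$ is consistent. Record $i$ is alone in its label with probability at most $\sum_kr_{ik}e^{-(N_k-r_{ik})}$. Hence, for every fixed $t>0$,
$$\sum_{\{i\}\in\pi_n}\sum_kr_{ik}\mathbf 1\{N_k-r_{ik}>t\}=o_P(n).\tag{A.8}$$
Also, for every $u>0$,
$$\sum_{i,k}r_{ik}\mathbf 1\{r_{ik}\le u,\ N_k-r_{ik}\le u\}\le\sum_kN_k\mathbf 1\{N_k\le2u\}\le2uK.\tag{A.9}$$

*Part i).* Let $u\in(0,1)$. If $j\ne i$ lies in the true block of $i$, then $\sum_kr_{ik}\mathbf 1\{r_{ik}\le u\}\le q(z_i\ne z_j)+u$. Together with (A.8) and (A.9), this shows that the entries $r_{ik}\le u$ have total mass $a\le u(2K+n)+o_P(n)$.

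The entropy of $q(z)$ is at most $n\log(1/u)+a\log K+n$. Since $u$ is arbitrary and $K=O(n)$, the entropy is $o_P(nL)$.

Normalize $\mathcal L^{\rm c}$ as we normalized $\mathcal L$. Applying the argument of Lemma 1(a) for each $z$ bounds it by $\mathrm E_qF(\Pi(z))$ plus the entropy of $q(z)$. By consistency, this is $F(\pi_n)+o_P(nL)$.

On the other hand, the proof of Lemma 1(b) also applies to $\mathcal L^{\rm c}$. Regrouping the true singletons by Lemma 5 shows that the supremum is whp at least $F(\pi_n)+cLM_1(\pi_n)-o(nL)$. So $q$ is not within $o_P(n\log n)$ of the supremum.

*Part ii).* Suppose that $r$ is also a fixed point of (5). Fix $u\in(0,1)$ with $2uK\le M_1(\pi_n)/4$ for large $n$, and fix $t\in(0,u)$. By (A.8) and (A.9), whp at least half of the true singletons $i$ have a label $k(i)$ with
$$r_{ik(i)}>u,\qquad N_{k(i)}-r_{ik(i)}\le t .$$
These labels are distinct. By Lemma 5 with $m=2$, two such records $i,j$ satisfy $\log\Lambda(\{i,j\})\ge cL$.

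Call the logarithm of the product over $\ell$ in (5) the *score* of record $i$ for label $k$. Removing other records of total weight at most $t$ from that label changes the score by at most $2btL$. Hence the score of $i$ for $k(i)$ is at most $2btL$.

A label holding only record $j$, with weight $r\in(u,1]$, has $\phi_{k\ell}=(1-s)\theta+s\delta_{x_{j\ell}}$, where
$$s=s(r)=\frac{A^r-1}{A^r-1+D}\le1-\beta,\qquad A=1+\frac{(1-\beta)D}{\beta}.$$
The score of $i$ for such a label is
$$\sum_\ell\log\big\{1+s(1-\beta)(D\mathbf 1\{x_{i\ell}=x_{j\ell}\}-1)\big\}.$$
This is concave in $s$. It vanishes at $s=0$ and equals $\log\Lambda(\{i,j\})$ at $s=1-\beta$. So the score of $i$ for $k(j)$ is at least $s(u)cL-2btL$.

The algorithm uses
$$\gamma_k=\psi(a_k)-\psi(a_k+a'_k)+\sum_{h<k}\{\psi(a'_h)-\psi(a_h+a'_h)\},$$
where $\psi$ is the digamma function, $a_k=1-\alpha+N_k$ and $\lambda n\le a'_k=O(n)$. Since $\psi'(x)\le2/x$ for $x\ge1$ and $\sum_ha_h=O(n)$, we have $\gamma_k=-\log n+O(1)$ whenever $N_k\le2$. Now (5) gives
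$$\frac1u\ge\frac{r_{ik(j)}}{r_{ik(i)}}\ge\exp\{(s(u)c-4bt)L-O(1)\}.$$
For $t$ small and $n$ large, this is a contradiction. ∎

### A.7 Proof of Theorem 4

Join two records when their type is near $P_2$, and let $\hat\sigma$ be the partition into connected components. This takes $O(n^2L)$ operations. As in Appendix A.2, there are $o_P(n)$ edges between true blocks, and all but $o_P(n)$ true blocks are cliques. By (A.1), $\mathrm{err}(\hat\sigma)\to0$ in probability.

Fix $\varepsilon>0$. The set $\{\sigma:\mathrm{err}(\sigma)\le\varepsilon\}$ has at most $2^nn^{\varepsilon n}$ elements. Whp it contains $\hat\sigma$ and, by Theorem 1, has posterior mass at least $1/2$. By (1) and $|\log\Lambda(B)|\le bL|B|$, the posterior probabilities of any two of its elements differ by a factor of at most $e^{O(\varepsilon nL)+O(n)}$. As $\varepsilon$ is arbitrary,
$$-\log\Pr[\Pi_n=\hat\sigma\mid X]=o_P(nL).$$

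Let $q^0(c)$ be a point mass at a link vector with $\Pi(c)=\hat\sigma$, and let $q^0(y)$ be the conditional posterior given $c$. Then $q^0$ belongs to (6), and by (2),
$$\mathrm{KL}\big(q^0\,\|\,p(\cdot\mid X)\big)=-\log\Pr[\Pi_n=\hat\sigma\mid X]+\sum_{B\in\hat\sigma}\log(|B|-1)!=o_P(nL).$$
The ELBO of $q$ equals $\log p(X)-\mathrm{KL}(q\|p(\cdot\mid X))$. So the sequences that maximize it up to $o_P(n\log n)$ are exactly those with divergence $o_P(nL)$. They include $q^0$ and every sequence with an ELBO at least as large.

We conclude by the standard transfer argument (see Ray and Szabó, 2022). For such a sequence, data processing and Theorem 1 give
$$q(\mathrm{err}(\Pi_n)>\varepsilon)\le\frac{\mathrm{KL}(q\|p(\cdot\mid X))+\log2}{-\log\Pr[\mathrm{err}(\Pi_n)>\varepsilon\mid X]}\to0$$
in probability. ∎

## B Details on the variational objectives

### B.1 The soft-count objective

In the hit–miss model, put $\tilde n_{k\ell d}=\sum_ir_{ik}\mathbf 1\{x_{i\ell}=d\}$ and
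$$f(\tilde n_{k\ell})=\sum_d\theta_d\Big(1+\frac{1-\beta}{\beta\theta_d}\Big)^{\tilde n_{k\ell d}}.$$
By the Gibbs variational principle, the terms of $\mathcal L$ that involve $\phi_{k\ell}$ have maximum
$$\log\sum_d\theta_d\prod_iW(x_{i\ell}\mid d)^{r_{ik}}=\sum_ir_{ik}\log(\beta\theta_{x_{i\ell}})+\log f(\tilde n_{k\ell}).$$
The sum over $k$ and $\ell$ is the likelihood term of $\tilde{\mathcal L}$ in Beraha and Favaro (2025). Hence $\tilde{\mathcal L}=\max_\phi\mathcal L$.

Their Algorithm 1 uses the ratio of the values of $f$ with record $i$ included and excluded, which we read as weights one and zero. This ratio equals $\sum_d\phi^{-i}_{k\ell}(d)W(x_{i\ell}\mid d)/(\beta\theta_{x_{i\ell}})$, which gives (5).

### B.2 The link objective

For $\alpha=0$ the links are independent a priori, with $\Pr[c_i=i]=\lambda n/(\lambda n+i-1)$ and $\Pr[c_i=j]=1/(\lambda n+i-1)$ for $j<i$. Let $\varrho_{ij}$ be the probability under (6) that $j$ is the root of $i$. Then $\varrho_{ii}=q(c_i=i)$, and $\varrho_{ij}=\sum_{j\le k<i}q(c_i=k)\varrho_{kj}$ for $j<i$. The ELBO is
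$$\sum_i\log\mu^L(x_i)+\sum_{j\le i}\varrho_{ij}\,g_j(x_i)-\sum_j\kappa_j-\sum_i\mathrm{KL}\big(q(c_i)\,\|\,p(c_i)\big).$$
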